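# Local versus full addition in probabilistic classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier reads a set $P$ of natural numbers bit by bit and has to determine in the limit whether a first-order sentence is true of $P$. Jain, Martin and Stephan showed that the prospects of doing so almost always correctly change when sentences may use addition. We ask how much of addition makes the difference, and answer the question for every Presburger-definable vocabulary that contains the order. Exactly four behaviours occur. With congruences, an almost surely correct classifier can be made to converge on every input. With multiplication by constants this fails, but such a classifier can still be computed from the sentence. With addition of numbers of comparable size, every sentence has a computable almost surely correct classifier, but a single procedure for all sentences exists precisely relative to the high oracles. With full addition, some sentence has no such computable classifier. The type of a finite vocabulary is decidable. The proof shows that Presburger arithmetic has a greatest proper reduct containing the order, and that every smaller reduct containing the order is definable from the order and multiplication by constants.

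## 1 Introduction

What can be inferred from a stream of data depends on the language in which questions are put. Tolerating errors on a null set might be expected to remove this dependence, since every measurable property of a sequence of coin tosses can be guessed in the limit with probability 1. The dependence returns as soon as the guesses have to converge on all inputs, or have to be computed.

Jain, Martin and Stephan [9] studied this situation for sentences about an unknown set $P\subseteq\mathbb N$. They distinguished classification *almost everywhere*, where the classifier converges in every world and is wrong on a null set only, from classification *on a set of measure 1*, where it may also diverge on that null set. They proved that the first is possible for all monadic second-order sentences over the successor function, and impossible for some first-order sentence with addition. Between these two languages lie many vocabularies, which offer for example doubling, the function $\lfloor 3x/2\rfloor$, or midpoints of nearby numbers. We ask what becomes of probabilistic classification in each of them.

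We answer this for all vocabularies that contain $<$ and are definable from $+$. The *type* of such a vocabulary is given by the first row below whose relations suffice to define it. All entries refer to classifiers that are correct with probability 1.

| Type | Relations besides $<$ | Each sentence has an everywhere convergent classifier | One algorithm classifies all sentences | Each sentence has a computable classifier |
|---|---|---|---|---|
| 1 | congruences | yes | yes | yes |
| 2 | $y=kx$, for $k\ge1$ | no | yes | yes |
| 3 | $x+y=z\wedge x\le y\le 2x$ | no | no | yes |
| 4 | $x+y=z$ | no | no | no |

The first row and the first entry of the last row are essentially in [9]. The last entry of the last row shows that the computability claim in [9, Proposition 12] needs a further hypothesis. For the present vocabularies and the standard measure, the exact hypothesis is that addition is not definable.

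The table rests on a result about definability: up to interdefinability, there is only one vocabulary of type 3 and only one of type 4. The boundary between types 1 and 2 has been studied before. Choffrut [3] showed that it is decidable, and Milchior [12] showed that satisfiability over words is undecidable beyond it. We claim no novelty for the definability facts about that boundary, which we reprove along the way. The two upper boundaries are, as far as we know, new. Conant [6] treated a different interval, proving that nothing lies strictly between $(\mathbb Z,+)$ and $(\mathbb Z,+,<)$. The nearest analogue is over the reals, where multiplication restricted to a bounded interval gives the only structure between the semilinear and the semialgebraic sets [15].

Several tools have a history of their own. Reducing arity by means of sections and local periodicity follows Muchnik [13]. Local addition is a finite-degree predicate in the sense of Cadilhac and Paperman [2], who used the locality of such predicates to prove the Crane Beach property. Random expansions of fixed structures go back to Lynch [10], and the use of a random relation to quantify over the subsets of a small set is familiar from [5]. For the power of arbitrary unary predicates over addition, see Halpern [8].

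Section 2 fixes the terminology and Section 3 proves the result on definability. Section 4 deals with convergence in all worlds. Sections 5 and 6 construct classifiers for types 2 and 3, and Section 7 gives the matching lower bounds. The main result is assembled in Section 8, and Section 9 concludes.

## 2 Vocabularies and criteria of classification

All formulas are first-order, and functions are identified with their graphs.

**Definition 1.** A *base* is a structure $\mathfrak N$ with domain $\mathbb N$ whose relations include $<$ and are each given by a formula of $(\mathbb N,+)$. A *sentence over $\mathfrak N$* may use these relations and a unary predicate $P$. A *world* is an interpretation of $P$.

Worlds are points of the Cantor space, which carries its standard measure $\mu$. The data are all true literals $P(\bar n)$ and $\neg P(\bar n)$. Any enumeration of them effectively yields longer and longer initial segments $P{\restriction}s$. So we may regard a *classifier* as a function $f:\{0,1\}^*\to\{0,1\}$. It is no restriction that $f$ be total, since a partial computable classifier can repeat its latest available conjecture.

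**Definition 2.** A classifier $f$ classifies a sentence $\varphi$ *on a set of measure 1* if, for almost all $P$, the sequence $f(P{\restriction}s)$ converges to the truth value of $\varphi$ in $P$. If in addition the sequence converges for every $P$, then $f$ classifies $\varphi$ *almost everywhere*.

Given an oracle $X$, a base is *uniformly $X$-classifiable* if there is an $X$-computable $f$ such that $f(\varphi,\cdot)$ classifies $\varphi$ on a set of measure 1 for every sentence $\varphi$ over the base. We omit $X$ when it is empty.

The first two notions come from [9]. Recall that $X$ is *high* if $\emptyset''\le_T X'$.

Write $\mathfrak N\le\mathfrak B$ if every relation of $\mathfrak N$ is definable in $\mathfrak B$. Since Presburger arithmetic is decidable, definitions in any of the following four bases can be found by search whenever they exist.

- $\mathfrak C$ has $<$ and the congruences modulo every $m\ge1$.
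- $\mathfrak S$ has $<$ and the *scalings* $x\mapsto kx$ for $k\ge1$.
- $\mathfrak L$ has $<$ and *local addition*, the relation $x+y=z\wedge x\le y\le2x$.
- $\mathfrak A$ has $<$ and $+$.

Then $\mathfrak C\le\mathfrak S\le\mathfrak L\le\mathfrak A$. For the middle inequality, use $kx=\lfloor k/2\rfloor x+\lceil k/2\rceil x$ and induction on $k$.

**Definition 3.** A base $\mathfrak N$ has *type* 1, 2, 3 or 4 according as the first $\mathfrak B$ in this chain with $\mathfrak N\le\mathfrak B$ is $\mathfrak C$, $\mathfrak S$, $\mathfrak L$ or $\mathfrak A$.

## 3 Scaling versus local and full addition

In this section we fix a base $\mathfrak N$, and *definable* means definable in $\mathfrak N$, without $P$. Numerals, addition of a fixed integer, and the $r$-th element of a definable set for fixed $r$ are all definable. Functions are partial functions from some $\mathbb N^d$ to $\mathbb N$. We write $\simeq$ for "both undefined, or both defined and equal".

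Presburger functions are piecewise affine with Presburger pieces [4]. Together with quantifier elimination, this gives the following description of a definable function $f$, which we fix once for each $f$.

- There are finitely many rational affine functions, one of which gives the value of $f$ at each point of its domain.
- There are $m\ge1$ and finitely many rational hyperplanes, including the coordinate hyperplanes, that cut $\mathbb R_{>0}^d$ into open *chambers*. On the intersection of a chamber with a coset of $m\mathbb Z^d$, the function $f$ is either nowhere defined or given by a single rational affine function.

The closure of a chamber $C$ is the sum of a bounded set and a cone $\Gamma$ generated by finitely many vectors in $\mathbb N^d$, and $C+\Gamma\subseteq C$.

**Definition 4.** A chamber is *wide* if its cone has nonempty interior. The affine functions that describe $f$ on wide chambers are the *main forms* of $f$. A subset of $\mathbb N^d$ is *thin* if finitely many hyperplanes cover it.

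A tuple is *$K$-comparable* if its maximum is at most $K$ times its minimum. A *stretch* is a total function $h$ for which there are integers $0<a<b$ with $h(x+a)=h(x)+b$ for all large $x$.

The integer points within a bounded distance of a rational hyperplane form a thin set. Hence so do the integer points of a chamber that is not wide. The first lemma allows us to disregard such points.

**Lemma 5.** *Let $\mathfrak B$ be a base with $\mathfrak C\le\mathfrak B$. Suppose that for every definable $f$ there are finitely many functions $g_i$, definable both in $\mathfrak N$ and in $\mathfrak B$, such that the points of $\mathrm{dom}(f)$ where $f$ agrees with no $g_i$ form a thin set. Then $\mathfrak N\le\mathfrak B$.*

**Proof.** We first show that a thin definable $Z\subseteq\mathbb N^d$ is a finite union of definable sets, on each of which the deletion of some coordinate is injective. Let $k$ hyperplanes cover $Z$. Put $Z_0=Z$, and let $Z_i$ consist of the points of $Z_{i-1}$ whose line in the $i$-th coordinate direction contains more than $k$ points of $Z_{i-1}$. By induction and the pigeonhole principle, $Z_i$ is covered by those of the hyperplanes that are parallel to the first $i$ axes. So $Z_d=\emptyset$. It remains to split each $Z_{i-1}\setminus Z_i$ into $k$ sets, according to the rank of a point on its line.

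We now prove by induction on $d$ that every definable relation of arity $d$ is definable in $\mathfrak B$. For $d=1$ such a relation is ultimately periodic. Assume the claim for $d$.

Let $f$ be a definable function of $d$ variables. The sets $\{\bar x:f(\bar x)=g_i(\bar x)\}$ are definable and of arity $d$, hence definable in $\mathfrak B$. Split the rest of $\mathrm{dom}(f)$ as above. On a piece $Y$ with injective projection $\pi$, the graph of $f$ is recovered from $Y$ and $\{(\pi\bar x,f(\bar x)):\bar x\in Y\}$. Both are definable and of arity $d$. So $f$ is definable in $\mathfrak B$.

Finally let $R(\bar x,y)$ be definable and of arity $d+1$. By quantifier elimination there are $m$ and $k$ such that, for each $\bar x$, the truth values of $R(\bar x,y)$ and $R(\bar x,y+m)$ differ for at most $k$ numbers $y$. Let the partial functions $f_1(\bar x)<\dots<f_k(\bar x)$ list the successors of these numbers, and put $f_0=0$. If $f_i(\bar x)$ is the greatest of these values that is at most $y$, and $j$ is the remainder of $y-f_i(\bar x)$ modulo $m$, then
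$$R(\bar x,y)\iff R(\bar x,f_i(\bar x)+j).$$
For fixed $i$ and $j$ the right side is a definable relation of arity $d$. Since the $f_i$ and the congruences are definable in $\mathfrak B$, so is $R$. ■

The next two lemmas handle the bases that never combine two variables.

**Lemma 6.** *If a definable unary function $g$ has a main form of slope $\alpha\notin\{0,1\}$, then a stretch is definable.*

**Proof.** Note that $\alpha m$ is a positive integer. Restrict $g$ to the $u$ with $g(u+m)=g(u)+\alpha m$. After finitely many points are deleted, its graph is a nonempty finite union $G$ of infinite arithmetic progressions with step $(m,\alpha m)$. Exchange the two coordinates if $\alpha<1$, so that the step is $(a,b)$ with $0<a<b$. Then $h(x)=\max(\{v:(u,v)\in G,\ u\le x\}\cup\{0\})$ is a stretch. ■

**Lemma 7.** *Suppose that every main form of every definable function depends on at most one variable. Then $\mathfrak N\le\mathfrak S$. If no stretch is definable, then $\mathfrak N\le\mathfrak C$.*

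**Proof.** Let $f$ be definable, with modulus $m$ and with values given by the affine functions $\ell_1,\dots,\ell_k$. Let $S_i(x,y)$ say that for some $\bar x$ with $x_i=x$, the function $f$ equals $y$ throughout the grid
$$\{\bar x+m\bar t:\bar t\in\{0,\dots,k\}^d,\ t_i=0\}.$$
This is a definable relation. If it holds, the polynomial $\prod_j(\ell_j-y)$, of degree at most $k$, vanishes on the grid and hence on the hyperplane $x_i=x$. One of its factors then vanishes on that hyperplane. So for each $x$ there are at most $k$ numbers $y$ with $S_i(x,y)$. Let $g_{i,r}(x)$ be the $r$-th of them.

Outside a thin set, a point of $\mathrm{dom}(f)$ lies in a wide chamber together with all its grids. There $f(\bar x)=g_{i,r}(x_i)$ for some $i$ and $r$, by the hypothesis on main forms.

A definable unary function is eventually affine or undefined on each residue class, so it is definable in $\mathfrak S$. If no stretch is definable, its slopes are 0 or 1 by Lemma 6, so it is definable in $\mathfrak C$. Lemma 5 gives both claims. ■

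A single main form in two variables, on however narrow a cone, yields every linear equation among comparable numbers. We need not be able to name the points of that cone. It suffices to quantify over parameters and to check with the successor function that they define a translation.

**Lemma 8.** *Suppose that some main form of a definable function depends on at least two variables. Then for every linear equation with integer coefficients and every $K\in\mathbb N$, the set of $K$-comparable solutions is definable. In particular, $\mathfrak L\le\mathfrak N$.*

**Proof.** Call an equation *available* if, for every $K$, some definable set of its solutions contains all its $K$-comparable solutions. Only finitely many $K$-comparable tuples have their minimum below a given bound, so it is enough to treat tuples with a large minimum.

*Step 1: short translations.* Let $f$ have a main form $\ell$ on a wide chamber $C$ with cone $\Gamma$, and let the coefficients $a_1,a_2$ of $\ell$ be nonzero. Choose $\bar b\in C$ in the coset where $f=\ell$, and $\bar w\in m\mathbb Z^d$ in the interior of $\Gamma$. Then $w_1>0$, and $C$ contains a ball around $\bar b+N\bar w$ of radius proportional to $N$. Choose also $\bar v=(v_1,\bar r)\in m\mathbb Z^d$, with $v_1>0$, on which the linear part of $\ell$ vanishes.

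Let $f'$ be the restriction of $f$ to the $\bar x$ with $f(\bar x+\bar v)=f(\bar x)$. Define a partial function $F$ on $\mathbb Z^d$ coset by coset: take the affine function that describes $f$ on $C$ if there is one and it is invariant under $\bar v$, and leave $F$ undefined otherwise. Then $F$ is invariant under $\bar v$, and $F(\bar x)\simeq f'(\bar x)$ whenever $\bar x$ and $\bar x+\bar v$ lie in $C$.

Write $\bar b+N\bar w=(u_N,\bar p)$ and $G(u)=F(u,\bar p)$. On each residue class modulo $m$, the function $G$ is affine or undefined, and on one class it has slope $a_1\ne0$. Suppose that $G(u+j)\simeq G(u''+j)$ for $0\le j<2m$. Two values determine an affine function, so the same holds for all $j\in\mathbb Z$. Thus $G$ is invariant under the shift by $u''-u$, and hence by $m(u''-u)$. The nonzero slope forces $u''=u$.

Since $F(u',\bar p+k\bar r)\simeq G(u'-kv_1)$, there is $\delta>0$ with the following property. For all large $N$, all $u,u'$ in $I=[u_N-\delta N,u_N+\delta N]$ and all integers $k$ with $|k|\le\delta N$,
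$$\bigwedge_{0\le j<2m} f'(u+j,\bar p)\simeq f'(u'+j,\bar p+k\bar r)\quad\iff\quad u'=u+kv_1 .$$
Restrict the left side to $I\times I$, and treat $\bar p$, $\bar p+k\bar r$ and the least and greatest integers of $I$ as parameters. Follow it by the addition of one of $0,\dots,v_1-1$. We obtain a definable family of binary relations. For large $N$ and every integer $t$ with $|t|\le\delta N/3$, some member of the family coincides with $u\mapsto u+t$ on $[u_N-\delta N/3,u_N+\delta N/3]$.

Let $E(x,y,x',y')$ say that some member of the family, restricted to the interval with endpoints $x$ and $y$, is a total function that commutes with the successor and maps $x$ to $x'$ and $y$ to $y'$. Whatever the parameters, $E$ implies
$$y-x=y'-x'.\tag{1}$$
Since $u_N=b_1+Nw_1$, there is $\varepsilon>0$ such that, for large $n$, the relation $E$ contains all solutions of (1) with entries in $[n,(1+\varepsilon)n]$.

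*Step 2: equations whose coefficients sum to zero.* Given $K$, fix an integer $L>2K/\varepsilon$. For a $K$-comparable solution of (1) with large minimum $n$, put
$$z_{ij}=x+\lfloor i(y-x)/L\rfloor+\lfloor j(x'-x)/L\rfloor\qquad(0\le i,j\le L).$$
These numbers lie in $[n,Kn]$, and the corners of the array are $x,y,x',y'$. Each quadruple $(z_{ij},z_{i+1,j},z_{i,j+1},z_{i+1,j+1})$ solves (1) and has diameter at most $2Kn/L+2\le\varepsilon n$, so it is in $E$. Conversely, if all these quadruples of an array are in $E$, then its corners solve (1). Hence (1) is available.

An equation in which the coefficients of the variables sum to zero can be written as $\sum_{t<r}(y_t-x_t)+c=0$, where the $x_t$ and $y_t$ are among its variables. It holds iff there are $z_0,\dots,z_r$ with $z_{t+1}-z_t=y_t-x_t$ and $z_r+c=z_0$. For a $K$-comparable solution with maximum $M$, the choice $z_0=(r+1)M$ makes these instances of (1) all $(2r+1)K$-comparable. So the equation is available.

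*Step 3: doubling.* Let $D$ be a definable set of solutions of $z-y=y-x$ that contains the 2-comparable ones. Let $g(x)$ be the least $y>x$ such that $D(x,y,z)$ holds for no $z$. If some $g(c)$ is undefined, then $y\mapsto2y-c$ is definable for $y>c$. Otherwise $g$ is total and $g(x)>3x/2$. In both cases Lemma 6 yields a stretch $h$, say with $h(x+a)=h(x)+b$ for large $x$.

The function $ah(x)-bx$ eventually has period $a$. Let $c$ be the greatest value it takes infinitely often. By Step 2, the equation $(b-a)(z-x)=a(y-x)-c$ is available. For $y=h(x)$ it reads
$$(b-a)(z-2x)=ah(x)-bx-c .$$
For large $x$ this implies $z\le2x$, and $z=2x$ is a solution on some residue class modulo $a$. The triples $(x,h(x),2x)$ with $x$ large are $K$-comparable for a fixed $K$. Let $D'$ be a definable set of solutions that contains the $K$-comparable ones. Then for all large $x$,
$$2x=\max\{z-2j:0\le j<a,\ D'(x+j,h(x+j),z)\}.$$
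So doubling is definable.

*Step 4: all equations.* Consider $\sum c_ix_i+c=0$ and put $s=\sum c_i$. The equation $\sum c_ix_i+s(y-2x_1)+c=0$ is available by Step 2. Substituting $2x_1$ for $y$ shows that the given equation is available. By Step 3, $K$-comparability is definable when $K$ is a power of 2, which proves the lemma for such $K$. It follows that $\mathfrak S\le\mathfrak L\le\mathfrak N$, so $K$-comparability is definable for every $K$. ■

Lemma 8 applies in particular to $\mathfrak L$ itself. It remains to see that nothing lies between $\mathfrak L$ and $\mathfrak A$.

**Lemma 9.** *If $\mathfrak L\le\mathfrak N$, then $\mathfrak N\le\mathfrak L$ or $\mathfrak A\le\mathfrak N$.*

**Proof.** Let $\ell$ be a main form of a definable $f$, on a chamber $C$ with cone $\Gamma$. Let $\lambda(\bar x)=\sum a_ix_i$ be its linear part, and put $I=\{i:a_i\ne0\}$. Since $f\ge0$, we have $\lambda\ge0$ on $\Gamma$. Say that $\ell$ is *balanced* on $C$ if $v_i=0\Leftrightarrow\lambda(\bar v)=0$ for all $i\in I$ and all generators $\bar v$ of $\Gamma$.

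**Case 1.** All main forms of all definable functions are balanced on their chambers. For $i\in I$, each of $x_i$ and $\lambda(\bar x)$ is then bounded on $\Gamma$ by a constant multiple of the other. On $C$ the same holds for $x_i$ and $\ell(\bar x)$, up to additive constants. So there is $K$ such that, outside a thin set, the tuple formed by $\ell(\bar x)$ and the $x_i$ with $i\in I$ is $K$-comparable. By Lemma 8, the restriction of $\ell$ to the points where this tuple is integral and $K$-comparable is definable in $\mathfrak L$, and hence in $\mathfrak N$. Lemma 5 gives $\mathfrak N\le\mathfrak L$.

**Case 2.** Some main form is not balanced. We may assume that $a_1\ne0$ and that for some $\bar v\in\Gamma\cap m\mathbb Z^d$, exactly one of $v_1$ and $\lambda(\bar v)$ is zero. Choose $\bar b\in C$ in the coset where $f=\ell$. Choose $\bar w\in\Gamma\cap m\mathbb Z^d$ with $\bar w+m\bar e_1\in\Gamma$, where $\bar e_1$ is the first unit vector. Then $f=\ell$ at all points $\bar b+N\bar w+t\bar v+km\bar e_1$ with $N,t,k\in\mathbb N$ and $k\le N$.

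Let $R(u,u',y,y')$ say that $u\le u'$, that $u\equiv u'\pmod m$, and that for some $\bar p$:

- $f(u,\bar p)=y$ and $f(u',\bar p)=y'$;
- $f(z+m,\bar p)=f(z,\bar p)+ma_1$ for all $z\in[u,u')$ with $z\equiv u\pmod m$.

This relation is definable and implies $y'-y=a_1(u'-u)$. For all $N,t\in\mathbb N$, it holds of
$$u=b_1+Nw_1+tv_1,\quad u'=u+mN,\quad y=\ell(\bar b)+N\lambda(\bar w)+t\lambda(\bar v),\quad y'=y+ma_1N .$$
Exactly one of the pairs $(u,u')$ and $(y,y')$ is independent of $t$. That pair is a definable function of $N$, because $\mathfrak S\le\mathfrak N$.

Substituting this pair into $R$ gives a definable relation $Q(N,z,z')$ that implies $z'-z=\beta N$, for a fixed integer $\beta\ne0$. Moreover, $Q$ contains the solutions with $z=z_N+\gamma t$ and $t\in\mathbb N$, where $\gamma>0$ is a fixed integer and $z_N$ is affine in $N$. By exchanging $z$ and $z'$ we may assume that $\beta>0$. By allowing a common shift of $z$ and $z'$ by one of $0,\dots,\gamma-1$, we may assume that $Q$ contains all solutions with $z\ge z_N$.

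Now $Q(x,\beta y,\beta z)$ implies $x+y=z$, and it holds for all solutions of this equation with $\beta y\ge z_x$. All but finitely many of the remaining solutions with $x\le y$ are $K$-comparable for a fixed $K$. By Lemma 8 and symmetry, addition is definable. ■

**Proposition 10.** *A base of type 2, 3 or 4 defines a stretch. A base of type 3 is interdefinable with $\mathfrak L$, and a base of type 4 with $\mathfrak A$.*

**Proof.** If the hypothesis of Lemma 7 holds, then the base has type 1, or has type 2 and defines a stretch. Otherwise $\mathfrak L\le\mathfrak N$ by Lemma 8. Then doubling is a definable stretch, and Lemma 9 gives the rest. ■

## 4 Convergence in all worlds versus almost all worlds

The positive result for type 1 follows from [9, Proposition 19]. We recall the reason.

**Property 11.** *Every sentence over $\mathfrak C$ is computably classifiable almost everywhere.*

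**Proof.** The models of the sentence are recognized by a deterministic Muller automaton [14]. Almost surely, the run enters a terminal strongly connected component and visits all its states infinitely often. Output 1 once the run is in a terminal component whose set of states is accepting, and output 0 otherwise. ■

The counterexample in [9, Proposition 13] can be adapted so that it uses nothing but a stretch.

**Proposition 12.** *If a base defines a stretch, then some sentence over it is classified almost everywhere by no classifier, computable or not.*

**Proof.** By iterating the stretch and changing finitely many values, we get a definable $h$ with $h(x)\ge2x+3$ for all $x$. Let $\psi(x)$ say that $P(x+1)$ fails and that $P$ holds throughout $[x+2,h(x)]$. The probability of $\psi(x)$ is at most $2^{-x-3}$. Let $\varphi$ say that there is a greatest $x$ with $\psi(x)$ and that it belongs to $P$.

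Let $\sigma$ be a string of length $x$, and let $i\in\{0,1\}$. Consider the worlds that extend the string $\sigma\,i\,0\,1\cdots1$ of length $h(x)+1$. In them $\psi(x)$ holds, and $\psi(x')$ fails for $x<x'<h(x)$. The events $\psi(x')$ with $x'\ge h(x)$ depend only on later bits. So $\varphi$ has truth value $i$ with conditional probability at least $3/4$.

An almost surely correct classifier therefore takes both values on extensions of every string. Alternating between them, we construct a world in which it diverges. ■

## 5 Uniform classification with scalings

For $\mathfrak S$ we use the fact that, in a random world, every initial segment reappears at several scales at once.

**Definition 13.** A set $Y\subseteq\mathbb N$ is *dense* if for every $\varepsilon>0$ it meets $[x,(1+\varepsilon)x]$ for all large $x$. For $n\ge1$ put $S_n=\{p/q:1\le p,q\le n\}$. Given a world $P$, let $T_n$ be the set of positive multiples $t$ of $n!$ such that
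$$P(y+\alpha t)\leftrightarrow P(y)\qquad\text{for all }y\le n\text{ and }\alpha\in S_n .$$
The world is *recurrent* if every $T_n$ is dense.

**Lemma 14.** *Almost every world is recurrent.*

**Proof.** Fix $n$, and a rational $\varepsilon>0$ so small that the intervals $[\alpha,(1+\varepsilon)\alpha]$ with $\alpha\in S_n$ are disjoint. Let $x$ be large, and let $t$ range over the multiples of $n(n+1)\,n!$ in $[x,(1+\varepsilon)x]$. The intervals $[\alpha t,\alpha t+n]$ are then disjoint from each other and from $[0,n]$. Given the bits in $[0,n]$, the events $t\in T_n$ are thus independent, each with probability at least $2^{-n^2(n+1)}$. Their number grows linearly with $x$, so the probability that all of them fail is exponentially small in $x$. The Borel–Cantelli lemma completes the proof. ■

Fix a world $P$. We generate *terms*, which are unary functions, and *tests*, which are subsets of $\mathbb N$, by the following rules.

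- The functions $x+1$ and $kx$, for $k\ge1$, are terms.
- If $f$ and $g$ are terms, then so are $g\circ f$ and $f^\dagger(x)=\min\{y:f(y)\ge x\}$.
- The set $P$, the sets $\{x:f(x)\le g(x)\}$ for terms $f$ and $g$, and Boolean combinations of tests are tests.
- If $\theta$ is an infinite test, then $\mathrm{next}_\theta(x)=\min\{y\in\theta:y\ge x\}$ is a term.

Every term is total, nondecreasing and unbounded. A term or test can be evaluated from its description with oracle $P$. The next lemma will let a classifier find out in the limit whether a test is infinite.

**Lemma 15.** *In a recurrent world, every test is finite or dense.*

**Proof.** Say that a statement holds *for deep $t$* if it holds for all $t$ in some $T_n$. The sets $T_n$ decrease, and $(p/q)T_{npq}\subseteq T_n$. So statements that hold for deep $t$ are closed under finite conjunctions, and under the substitution of $\alpha t$ for $t$, where $\alpha$ is a positive rational. We prove the following by simultaneous induction. The depth required may depend on $x$.

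(a) Every term $f$ has a rational slope $\alpha>0$ such that $f(x)/x\to\alpha$ and, for each large $x$, we have $f(x+t)=f(x)+\alpha t$ for deep $t$.

(b) For every test $\theta$ and each large $x$, we have $x\in\theta\Leftrightarrow x+t\in\theta$ for deep $t$.

An infinite test that satisfies (b) contains a translate of some $T_n$, so it is dense. Thus (b) implies the lemma.

Claim (a) is clear for the initial terms and is preserved by composition. For $f^\dagger$, the limit of $f^\dagger(x)/x$ is $1/\alpha$. If $x$ is large, then $y=f^\dagger(x)$ is large and $f(y-1)<x\le f(y)$. For deep $t$ it follows that
$$f(y-1+t/\alpha)<x+t\le f(y+t/\alpha),$$
that is, $f^\dagger(x+t)=y+t/\alpha$. For $\mathrm{next}_\theta$, the density of $\theta$ gives the limit 1. Applying (b) to the finitely many numbers from $x$ to $\mathrm{next}_\theta(x)$ gives the rest of (a).

Claim (b) holds for $P$ by Definition 13, and it is preserved by Boolean operations. For a comparison of two terms of equal slope, it follows from (a). If the slopes differ, the comparison defines a finite or cofinite set, for which (b) is clear. ■

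We now eliminate quantifiers, in the manner known for linear orders with unary predicates and monotone relations [17], and let the classifier carry out the elimination in the limit.

**Proposition 16.** *There is an algorithm that, given a sentence over $\mathfrak S$, converges to its truth value in every recurrent world. Hence $\mathfrak S$ is uniformly classifiable.*

**Proof.** Call a formula *simple* if it is a Boolean combination of atoms $P(x)$ and $f(x)\le g(y)$, where $f$ and $g$ are terms and the variables may coincide. The atomic formulas over $\mathfrak S$ are equivalent to simple ones. So are comparisons of a term with a numeral $c$, since $c\le f(x)$ is equivalent to $f(x)+c\le2f(x)$.

It suffices to eliminate $\exists y$ in front of a conjunction of atoms and negated atoms that contain $y$. We have
$$f(x)\le g(y)\iff g^\dagger(f(x))\le y,\qquad g(y)\le f(x)\iff y<g^\dagger(f(x)+1).$$
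So the formula takes the shape
$$\exists y\,\Big(y\in\theta\wedge\bigwedge_i l_i\le y\wedge\bigwedge_j y<u_j\Big),$$
where $\theta$ is a test and each $l_i$ and $u_j$ is a term applied to one of the other variables. If $\theta$ is finite, replace the quantifier by a disjunction over its elements. If $\theta$ is infinite, the formula is equivalent to $\bigwedge_{i,j}\mathrm{next}_\theta(l_i)<u_j$, or to $\bigwedge_j\min\theta<u_j$ if there is no lower bound.

This procedure reduces a sentence to its truth value after finitely many questions. Each question asks whether a test is infinite, and asks for its least element if so and for all its elements if not. In a recurrent world, Lemma 15 provides an $n$ such that

(i) $\theta$ has no element $\ge n$, or

(ii) $\theta$ meets $[x,2x]$ for all $x\ge n$.

A false instance of (i) or (ii) is refuted by finitely many evaluations of $\theta$. So the first instance not yet refuted stabilizes on a true one, from which the answer is computed.

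At stage $s$, the classifier runs the procedure with the answers suggested by those evaluations that halt within $s$ steps and read only $P{\restriction}s$. It outputs the result, or 0 if some answer is missing. Once the earlier answers have stabilized on their correct values, the next question is fixed and concerns a test built according to the rules. Its answer then stabilizes on the correct value too. By induction, so does the output. ■

## 6 Nonuniform classification with local addition

For $\mathfrak L$ we use locality instead. The *level* of $x$ is $\mathrm{lev}(x)=\lfloor\log_2(x+1)\rfloor$. Local addition only relates numbers whose levels differ by at most 2. The next lemma is an effective normal form in the spirit of [7] and [2].

**Lemma 17.** *From a sentence $\varphi$ over $\mathfrak L$ one can compute a finite alphabet $\Sigma$, a first-order sentence $\varphi^*$ about $\omega$-words over $\Sigma$, a number $r$, and a program with the following properties. For each $n$, the program computes a letter $\lambda_n(P)$ from the bits of $P$ at levels within distance $r$ of $n$. For every $P$, the sentence $\varphi$ holds in $P$ iff $\varphi^*$ holds in $\lambda(P)=\lambda_0(P)\lambda_1(P)\cdots$.*

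**Proof.** We use separate variables for levels and for numbers. A *local condition* $\theta(n,\bar x)$ of radius $r$ is one that is false unless all $x_i$ have levels within distance $r$ of $n$, and that is decided by a program which reads $P$ only at those levels. A formula is *normal* if it is built from local conditions and order comparisons of level variables, using Boolean operations and quantifiers over levels only.

Atomic formulas other than $x<y$ are equivalent to formulas $\exists n\,\theta(n,\bar x)$. The formula $x<y$ says that $x$ has a lower level than $y$, or that they have the same level and $x<y$. This too can be written as a normal formula.

It remains to put $\exists x\,\chi(x,\bar y)$ into normal form, where $\chi$ is normal and its conditions have radius at most $r$. Write it as $\exists n\exists x\,(\mathrm{lev}(x)=n\wedge\chi)$, with a new variable $n$. Replace each condition $\theta(n',x,\dots)$ of $\chi$ that contains $x$ by
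$$\bigvee_{|j|\le r}\big(n'=n+j\wedge\theta(n+j,x,\dots)\big).$$
Now $x$ occurs only in finitely many conditions of radius $2r$ at level $n$, and none of their variables is bound inside $\chi$. Distinguish cases according to their truth values. In each case the rest of $\chi$ no longer contains $x$, so it can be moved outside $\exists x$.

We are left with formulas $\exists x\,(\mathrm{lev}(x)=n\wedge\beta)$, where $\beta$ is a Boolean combination of conditions of radius $2r$ at $n$. Distinguish cases again, according to which of the $\bar y$ have levels within distance $2r$ of $n$. Conditions that mention any other member of $\bar y$ are false. What remains is a local condition, since $x$ ranges over one finite level.

A normal sentence contains finitely many conditions $\theta(n)$, all without number variables. Let $\lambda_n(P)$ be the tuple of their truth values. ■

We combine this with the following form of Büchi's theorem [1, 14]. From $\varphi^*$ one can compute a morphism $\pi$ from $\Sigma^+$ onto a finite semigroup $M$ such that the truth of $\varphi^*$ in a product $u_0u_1u_2\cdots$ of nonempty words depends only on the sequence of *values* $\pi(u_j)$. One can also decide whether $\varphi^*$ holds in a given word $uv^\omega$. The semigroup calculation below is standard. Its role here is to show that the only information a classifier lacks is a tail invariant.

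**Proposition 18.** *Every sentence over $\mathfrak L$ is computably classifiable on a set of measure 1. If $X$ is high, then $\mathfrak L$ is uniformly $X$-classifiable.*

**Proof.** Let $F(P)$ be the set of $t\in M$ such that factors of value $t$ begin arbitrarily late in $\lambda(P)$. Changing finitely many bits of $P$ changes only finitely many letters, so it does not change $F(P)$. By Kolmogorov's zero–one law, there is a set $F$ with $F(P)=F$ for almost all $P$. We construct from $F$ a classifier that is correct in all these worlds.

There is an idempotent $e\in F$ with $e\in MtM$ for all $t\in F$. Indeed, by Ramsey's theorem some suffix of $\lambda(P)$ splits into blocks with a common idempotent value $e$. Every $t\in F$ is then the value of a factor that lies strictly inside a product of such blocks. Given $F$, find any idempotent $e$ with the stated property, and a word $v$ of value $e$.

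Let $i$ be least such that all factors of $\lambda(P)$ that begin at or after $i$ have values in $F$, and some factor that begins at $i$ has value $e$. Such an $i$ exists. It is found in the limit by testing both conditions on the part of $\lambda(P)$ computed so far. Let $u$ be the prefix of $\lambda(P)$ of length $i$. The classifier outputs the truth value of $\varphi^*$ in $uv^\omega$, using its current guess for $i$.

To see that this is correct, write $\lambda(P)=u\,v_0u_0v_1u_1\cdots$ with $\pi(v_j)=e$ for all $j$. As $e$ is idempotent, we may double each $v_j$ with $j\ge1$ without affecting $\varphi^*$. The word becomes $uz_0z_1\cdots$, where $z_j=v_ju_jv_{j+1}$ has a value $g_j\in F\cap eMe$. From $e=ag_jb$ we get $e=(eae)g_j(ebe)$. In a finite monoid, every factor of the identity is invertible. So $g_j$ belongs to the group of units of the monoid $eMe$.

Some unit $g$ is the value of infinitely many products $z_0\cdots z_j$. Cutting at their ends gives a factorization of $z_0z_1\cdots$ with values $g,e,e,\dots$. Choose a word $z$ of value $g$, and $k\ge1$ with $g^k=e$. Then $\varphi^*$ has the same truth value in $\lambda(P)$, in $uz(z^k)^\omega=u(z^k)^\omega$, and in $uv^\omega$. This proves the first claim.

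For the second, let $U_{t,i}$ be the effectively open set of worlds in which some factor of value $t$ begins after position $i$. If $t\in F$, all these sets have measure 1. If $t\notin F$, their measures tend to 0. So $t\in F$ iff $\mu(U_{t,i})>1/2$ for all $i$, which is a $\Pi^0_2$ condition, uniformly in $\varphi$. By the limit lemma, a high oracle computes from $\varphi$ a sequence that converges to $F$. Run the above classifier with the current member of this sequence, and output 0 if no $e$ or $i$ is found. ■

## 7 Computable versus noncomputable classification

Both lower bounds use a majority vote.

**Property 19.** *Let $(\varphi_e)$ and $(\sigma_e)$ be computable sequences of sentences and strings. Suppose that $\varphi_e$ has truth value $Y(e)$ in almost all worlds that extend $\sigma_e$. If there are uniformly $X$-computable classifiers $f_e$ that classify $\varphi_e$ on sets of measure 1, then $Y\le_T X'$.*

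**Proof.** The average of $f_e$ over the extensions of $\sigma_e$ of length $s$ is $X$-computable. By dominated convergence, it tends to $Y(e)$. ■

Local addition and a random predicate together provide longer and longer pieces of arithmetic. Relative to a parameter $x$, we represent a number $i\le x$ by $x+i$. By Lemma 8, addition of represented numbers is definable in $\mathfrak L$.

**Lemma 20.** *There are formulas over $\mathfrak L$, using $P$ and this representation, that define for each $x$ a number $k(x)\le x$ and a ternary relation $\mathrm{Mul}_x$ on $[0,k(x))$ such that $\mathrm{Mul}_x(a,b,c)$ implies $ab=c$. In almost every world, $k(x)\to\infty$, and for all $a$ and $b$ the relation $\mathrm{Mul}_x(a,b,ab)$ holds for all large $x$.*

**Proof.** Let $z\in[x,2x]$ code the set $\{i\le x:P(z+i)\}$. Membership is definable by Lemma 8, because $w=z+i$ is a linear equation in the numbers $w,z,x+i,x$, which lie in $[x,3x]$.

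Let $k(x)$ be the greatest $k\le x$ such that every subset of $[0,k)$ is the trace of a coded set. This is a first-order condition: the empty set is a trace, and the traces are closed under adding an element below $k$. The probability that a fixed word of length $k\ge1$ begins nowhere in $[x,2x]$ is at most $(1-2^{-k})^{\lfloor x/k\rfloor}$. By the Borel–Cantelli lemma, $k(x)\to\infty$ almost surely.

We can now quantify over subsets of $[0,k(x))$. So divisibility is definable there: $a$ divides $b$ iff $b$ lies in every subset that contains 0 and is closed under adding $a$ below $k(x)$. The passage to multiplication is classical; see [16]. Put $q(a)=a(a+1)$. For $a>0$ this is the least positive common multiple of $a$ and $a+1$, so it is definable whenever it is below $k(x)$. Let $\mathrm{Mul}_x(a,b,c)$ say that $q(a+b)=q(a)+q(b)+c+c$, with all numbers involved below $k(x)$. ■

Local addition can compare the piece of arithmetic at $x$ with the one at $x+1$. This is enough to rule out uniformity.

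**Proposition 21.** *If $\mathfrak L$ is uniformly $X$-classifiable, then $X$ is high.*

**Proof.** Let $W_e$ be the $e$-th recursively enumerable set. By the Davis–Putnam–Robinson–Matiyasevich theorem [11], the relation $n\in W_e$ has a positive existential definition in terms of $0$, $1$ and the graphs of addition and multiplication. Let $V_{e,x}$ be the set of $n$ for which this definition holds in $[0,k(x))$, with $\mathrm{Mul}_x$ for multiplication. If $k(x)\le\max(e,1)$, let $V_{e,x}$ be empty. Then $V_{e,x}$ is a finite subset of $W_e$. In almost every world, each element of $W_e$ belongs to $V_{e,x}$ for all large $x$.

Let $\varphi_e$ say that $V_{e,x}\ne V_{e,x+1}$ for arbitrarily large $x$. This is a sentence over $\mathfrak L$, since the two representatives of a number differ by 1. Almost surely, $\varphi_e$ holds iff $W_e$ is infinite. The set of such $e$ is $\Pi^0_2$-complete, so Property 19 gives $\emptyset''\le_TX'$. ■

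Full addition can transport a given number to every one of the pieces.

**Proposition 22.** *For every arithmetical oracle $X$, there is a sentence over $\mathfrak A$ that no $X$-computable classifier classifies on a set of measure 1.*

**Proof.** The map $(x,i)\mapsto x+i$ is now definable. So in almost every world, $\exists x\,\mathrm{Mul}_x(a,b,c)$ defines multiplication on $\mathbb N$. Hence a single formula defines the arithmetical set $X''$ in almost every world. Let $\varphi$ say that the least element of $P$ satisfies this formula. If $\varphi$ had an $X$-computable classifier, then Property 19 with $\varphi_e=\varphi$ and $\sigma_e=0^e1$ would give $X''\le_TX'$. ■

For $X=\emptyset$, this is a counterexample to [9, Proposition 12] as stated. Take as data all closed literals in $\bar0,s,+,P$, which carry the same information as the bits of $P$. The hypotheses of that proposition are then met. Its proof chooses bounds for the quantifiers by a measure-theoretic argument that does not compute them, and so yields a classifier that need not be computable.

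## 8 The four types

We can now state and prove the main result.

**Proposition 23.** *Let $\mathfrak N$ be a base.*

1. *Every sentence over $\mathfrak N$ is classifiable almost everywhere iff $\mathfrak N$ has type 1. In that case the classifiers can be chosen computable.*
2. *$\mathfrak N$ is uniformly classifiable iff it has type 1 or 2.*
3. *Every sentence over $\mathfrak N$ is computably classifiable on a set of measure 1 iff $\mathfrak N$ has type 1, 2 or 3, that is, iff addition is not definable in $\mathfrak N$.*
4. *If $\mathfrak N$ has type 3, then it is uniformly $X$-classifiable iff $X$ is high. If it has type 4, then no arithmetical oracle computes classifiers for all its sentences, even nonuniformly.*

*All four types occur. The type of a base with finitely many relations can be computed from Presburger formulas for those relations.*

**Proof.** Positive results pass from a base to all bases definable in it, by effective translation of sentences. The positive assertions therefore follow from Property 11 and Propositions 16 and 18. By Proposition 10, a base of type at least 2 defines a stretch, a base of type at least 3 defines local addition, and a base of type 4 defines addition. The negative assertions then follow from Propositions 12, 21 and 22.

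The same results show that $\mathfrak C$ defines no stretch, that $\mathfrak S$ does not define local addition, and that $\mathfrak L$ does not define addition. So $\mathfrak C,\mathfrak S,\mathfrak L,\mathfrak A$ have types 1, 2, 3, 4.

To compute the type, search in parallel for:

- definitions of the relations of $\mathfrak N$ in $\mathfrak C$;
- definitions of them in $\mathfrak S$, together with a definition in $\mathfrak N$ of a stretch and its constants $a,b$;
- definitions of $\mathfrak N$ and $\mathfrak L$ in each other;
- a definition of addition in $\mathfrak N$.

Each candidate is checked by deciding a Presburger sentence. By Proposition 10 and the previous paragraph, exactly one of the four searches succeeds, and it gives the type. ■

For example, $<$ together with $y=\lfloor3x/2\rfloor$ has type 2. The midpoint relation $x+y=2z$ gives type 3 when it is restricted to $x\le y\le2x$, and type 4 when it is not.

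## 9 Conclusion

Between order and addition, probabilistic classification deteriorates in three steps. Convergence in all worlds is lost as soon as a function of slope greater than 1 is definable. Uniformity is lost as soon as two numbers of comparable size can be added, and exactly the high oracles restore it. Computability is lost as soon as numbers of unrelated sizes can be added. The last two steps each correspond to a single structure, up to interdefinability.

We have assumed throughout that the order is available, that the data are both positive and negative, and that the measure is the standard one. Vocabularies that contain the successor but do not define the order are not covered, and their classification is left open.
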